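\documentclass[runningheads]{llncs}
\usepackage{amsfonts, amssymb, amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Broken symmetry and non-global local minima of the barrier parameter functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Broken symmetry of optimal barriers}
\institute{}
\maketitle

\begin{abstract}
The search for a self-concordant barrier with least parameter on a given cone is a non-convex problem. We prove that no change of variables removes this non-convexity. For every $\nu>2$ sufficiently close to $2$ we construct a cone with optimal parameter $\nu$ and a linear involution which preserves the cone but none of its nearly optimal barriers. The optimal barriers on this cone form a disconnected set, and no linearly invariant construction yields one of them. On a second cone the barrier parameter has a local minimum which is not global. The main tool is an operation on cones under which small parameters combine by their maximum instead of their sum. As a by-product we disprove Chares' conjecture on the scaled universal barrier of the 3-dimensional $p$-norm cone for all $p\in(1,\infty)$, $p\neq2$.
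\end{abstract}

\section{Introduction}

Let $K$ be a regular convex cone, that is, a closed convex cone which has interior points and contains no line. Interior-point methods solve conic programs over $K$ by following the central path of a function of the following kind \cite{NN}.

\begin{definition}\label{def:barrier}
A \emph{barrier with parameter $\nu$} on $K$ is a $C^3$ function $F:K^o\to\R$ with positive definite Hessian which tends to $+\infty$ at $\partial K$ and satisfies
\[ F(\lambda x)=F(x)-\nu\log\lambda,\qquad |F'''(x)[v,v,v]|\le2\,(F''(x)[v,v])^{3/2} \]
for all $x\in K^o$, all $\lambda>0$ and all vectors $v$.
\end{definition}

The iteration bound is proportional to $\sqrt\nu$, so one wants to attain the infimum $\nu_{opt}(K)$ of the possible parameters. Its value is known for homogeneous cones \cite{GT} and for cones with a simplicial corner \cite{NN}. Zhang, Fu and Dai \cite{ZFD} recently determined it for the 3-dimensional power cones. General lower bounds are given in \cite{H13,PH26}.

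Pirau and Hildebrand \cite{PH25} proposed to compute optimal barriers by minimizing the parameter directly. The barriers with a given parameter do not form a convex set \cite{H22}. They therefore pass to a convex relaxation and estimate the resulting loss numerically. This non-convexity, however, refers to one particular parametrization of the barriers. Another parametrization might make the problem convex, every local minimum might be global, and it might always be enough to search among the barriers which share the symmetries of the cone. The known examples are consistent with this. The universal \cite{Gul}, canonical \cite{H14} and entropic \cite{BE} barriers are invariant under automorphisms up to additive constants, and so are the known optimal barriers on symmetric cones and power cones. The question also matters for lower bounds: the near-linear bound for $\ell_p$ balls in \cite{BCLL} assumes a symmetric barrier.

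We show that all three possibilities fail, and that they fail arbitrarily close to the value $\nu=2$ at which the relaxation of \cite{PH25} becomes exact. More precisely, there is $\nu_1>2$ such that for each $\nu\in(2,\nu_1)$ there are two cones with $\nu_{opt}=\nu$ and the following properties.
\begin{itemize}
\item The first has an automorphism $\sigma$ of order two and an interior point $a$ such that $F(a)\ne F(\sigma a)$ for every barrier $F$ whose parameter is close to $\nu$ (Theorem \ref{thm:symmetry}).
\item On the second, the parameter has a local minimum with value above $\nu$, even for the topology of pointwise convergence (Theorem \ref{thm:local}).
\end{itemize}
The dimensions and the gaps come from compactness arguments, and we do not estimate them.

The paper is organized as follows. Section \ref{sec:reduction} recalls the projective form of self-concordance. In Section \ref{sec:interval} we find an interpolation problem for barriers on an interval whose solution set is disconnected. There we also disprove a conjecture of Chares \cite{Cha}, which is stated as open in \cite{PH26}. In Section \ref{sec:sums} we introduce orthogonal sums and use them to impose interpolation conditions through the shape of the cone alone. Section \ref{sec:cones} contains the two main theorems.

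\section{Reduction to admissible functions}\label{sec:reduction}

Let $f:K^o\to\R$ satisfy $f(\lambda x)=f(x)-\log\lambda$ and put $\psi=e^{-2f}$. Once a point $x$ and a direction $v$ are fixed, primes denote derivatives along the line $x+\R v$. Set
\[ G=f''-f'^2=f'^2-\frac{\psi''}{2\psi},\qquad C=f'''-6f''f'+4f'^3=-\frac{\psi'''}{2\psi}. \]
Neither quantity changes when a multiple of $x$ is added to $v$. For $\nu\ge2$ write $\kappa=\sqrt{\nu-1}$ and $\gamma=\kappa-\kappa^{-1}$. The following is \cite[Theorem 2]{H22}.

\begin{lemma}\label{lem:proj}
Let $f$ be $C^3$ and tend to $+\infty$ at $\partial K$. Then $\nu f$ is a barrier with parameter $\nu$ if and only if $G>0$ and $|C|\le2\gamma G^{3/2}$ for all $x\in K^o$ and $v\notin\R x$.
\end{lemma}

As in \cite{PH25} we also allow $f$ to have a merely locally Lipschitz Hessian, with the bound on $C$ holding almost everywhere on each line. We then call $f$ \emph{$\nu$-admissible}. This property persists when $\nu$ increases. The \emph{barrier parameter functional} assigns to $f$ the least such $\nu$. All barriers constructed below are smooth, while the non-existence statements hold for all admissible functions.

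Let $f$ be $\nu$-admissible, let $\|v\|_x^2=\nu f''$, and let $\zeta\in K^*$ satisfy $\zeta(x)=1$. Two standard bounds \cite[Chapter 2]{NN}, which use only the differential inequality along lines, are
\begin{equation}\label{standard}
|\zeta(v)|\le\|v\|_x\ \text{ for all }v,\qquad \|v\|_x\le-\nu f'\ \text{ for }v\in K.
\end{equation}
Since $\|v+\lambda x\|_x^2=\nu(G+(f'-\lambda)^2)$, optimizing the first bound over $\lambda$ gives
\begin{equation}\label{dikin}
|\zeta(v)+f'|\le\kappa\sqrt G.
\end{equation}
The two bounds together give
\begin{equation}\label{funk}
-\nu\,df(x)-\zeta\in K^*.
\end{equation}

By \eqref{standard} the Hessian is bounded above and below, locally uniformly in $x$ and uniformly in $f$. By \eqref{funk} the function $\nu f+\log\zeta$ is non-increasing along directions in $K$, so the blow-up at $\partial K$ is uniform as well. The Arzel\`a--Ascoli theorem now yields the following.

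\begin{lemma}\label{lem:compact}
Let $f_j$ be $\nu_j$-admissible on $K$, with $\nu_j\to\nu$. After adding constants, a subsequence converges in $C^2_{loc}$ to a $\nu$-admissible function.
\end{lemma}

\section{Admissible functions on an interval}\label{sec:interval}

In this section $\nu>2$ is fixed, and constants may depend on it.

\subsection{Expansion near an extremal function}

On $\R^2_+$, the cone over an interval, write
\begin{equation}\label{ansatz}
f=-\tfrac12\log(x_1x_2)+g(s),\qquad s=\tfrac12\log(x_1/x_2),\qquad m=\dot g,
\end{equation}
where the dot denotes $d/ds$. At $x=(e^s,e^{-s})$ and $v=(e^s,-e^{-s})$ we have
\[ G=1-m^2+\dot m,\qquad C=\ddot m-6m\dot m-4m(1-m^2). \]
Put $\Sigma_\pm[m]=2\gamma G^{3/2}\pm C$, and let $\M_\nu$ be the set of those $m$ for which $f$ is $\nu$-admissible. A smooth $m$ with $\sup|m|<1$, $G>0$ and $\Sigma_\pm[m]\ge0$ lies in $\M_\nu$. By \eqref{standard}--\eqref{funk}, every $m\in\M_\nu$ satisfies
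\[ |m|\le m_0:=\frac{\nu-2}\nu,\qquad \kappa^{-2}\le G\le\nu. \]
In particular $\dot m$ and $\ddot m$ are uniformly bounded. The set $\M_\nu$ is compact in $C^1_{loc}$. It is invariant under translations and under $m(s)\mapsto-m(-s)$.

Since $\gamma=2m_0/\sqrt{1-m_0^2}$, the constant $m_0$ satisfies $\Sigma_+[m_0]=0<\Sigma_-[m_0]$. Taylor expansion gives
\begin{equation}\label{expansion}
\Sigma_+[m_0-n]=4n-\ddot n+Q(n,\dot n)+O\big((|n|+|\dot n|)^3\big),
\end{equation}
where
\[ Q(n,\dot n)=-6n\dot n+6m_0n^2+\frac{3m_0}{2(1-m_0^2)}(2m_0n-\dot n)^2. \]

The linear part of \eqref{expansion} already has a consequence. Let $U_p$ be the universal barrier of the cone $\{(t,x)\in\R\times\R^2\mid t\ge\|x\|_p\}$, normalized as the logarithm of the characteristic function \cite{Gul}, and let $c=\min(\frac1p,1-\frac1p)$. Chares \cite[Section 3.2.3]{Cha} conjectured that $U_p/(1+c)$ is self-concordant. By \cite[Theorem 2]{PH26} it would then be optimal.

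\begin{proposition}
For $p\in(1,\infty)$, $p\ne2$, the function $U_p/(1+c)$ is not self-concordant.
\end{proposition}

\begin{proof}
Suppose that it is. Then $U_p/3$ is $\nu$-admissible with $\nu=3/(1+c)$. Let $q$ be the conjugate exponent and $\lambda=1-2/q$, so that $0<|\lambda|<1$ and $m_0=|\lambda|/3$. Consider $g(s)=\frac13U_p(\cosh s,\sinh s,0)$. Up to a constant factor, $e^{3g(s)}$ equals
\[ \int_{-1}^1\frac{(1-|y|^q)^{1/q}\,dy}{(\cosh s-y\sinh s)^3}=\int_\R\frac{W(a)\,da}{\cosh^3(s-a)}, \]
where $y=\tanh a$ and $W(a)=(\cosh^qa-|\sinh a|^q)^{1/q}$. As $a\to+\infty$ we have $W(a)=c_1e^{\lambda a}(1+O(e^{-4a}))$, and hence $\int|W-c_1e^{\lambda a}|e^{3a}da<\infty$. It follows that $e^{3g}=c_2e^{\lambda s}+O(e^{-3s})$, together with its derivatives. Thus $m=\lambda/3+O(e^{-(3+\lambda)s})$ as $s\to+\infty$.

Since $m$ is odd, the function $n=m_0-m\ge0$ and its first two derivatives are $O(e^{-(3+\lambda)|s|})$ at one end of the line. At that end $\dot n^2=o(n)$, by Taylor's formula and $n\ge0$. Fix $\beta\in(2,3+\lambda)$. By \eqref{expansion} we eventually have $\ddot n\le\beta^2n$. Reflecting if necessary, take the end to be $+\infty$. Then $e^{\beta s}(\beta n-\dot n)$ is eventually non-decreasing and tends to $0$, so $\dot n\ge\beta n\ge0$. As $n\to0$, the function $n$ vanishes for large $s$, and by analyticity everywhere. This contradicts $m(0)=0$. \qed
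\end{proof}

\subsection{Period doubling}

Suppose that $n$ is prescribed at the even integers and that its mean is to be large. The quadratic term in \eqref{expansion} makes it profitable to treat consecutive cells differently.

\begin{lemma}\label{lem:doubling}
There are smooth $4$-periodic functions $n$ of arbitrarily small $C^2$ norm, with $m_0-n\in\M_\nu$ and $n(0)=n(2)$, for which no function $\tilde n$ satisfies
\begin{equation}\label{equalcells}
m_0-\tilde n\in\M_\nu,\qquad \tilde n(2k)=n(0),\qquad\int_{2k}^{2k+2}\tilde n=\frac12\int_0^4n\qquad(k\in\mathbb Z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the $2$-periodic function equal to $\frac14(\cosh(2s-2)-1)$ on $[0,2]$. It is even, vanishes to second order at the odd integers, and is positive elsewhere. On $(0,2)$ it satisfies $\ddot\mu-4\mu=1$. With $\mu_0=\mu(0)$ and $\mu_1=\frac12\sinh2$, integration by parts gives, for every $n\in C^{1,1}$,
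\begin{equation}\label{green}
\int_0^2n=\mu_1(n(0)+n(2))-\mu_0(\dot n(2)-\dot n(0))+\int_0^2\mu\,(\ddot n-4n).
\end{equation}

Define continuous functions $N_0,N_1$ by $N_0=\cosh2s$ and $N_1=\sinh2s$ on $[-1,1]$, and by $N_i(s+2)=(-1)^iN_i(s)$. Put $J_i=\int_{-1}^1\mu\,Q(N_i,\dot N_i)$. The term $-6N_1\dot N_1$ is odd, so $J_1>0$. The function $N=N_0+\frac12N_1$ solves $\ddot N=4N$ away from the odd integers, where $\dot N$ jumps by $-4\sinh2\pm2\cosh2<0$. The mixed terms of $Q$ cancel over a period, and therefore
\[ \frac12\int_0^4\mu\,Q(N,\dot N)=J_0+\frac{J_1}4>J_0. \]

\emph{Construction of $n$.} Let $N_\varepsilon$ be the convolution of $N$ with an even mollifier of radius $\varepsilon^{3/4}$. Then $\ddot N_\varepsilon-4N_\varepsilon$ is non-positive, is $O(\varepsilon^{-3/4})$, has bounded mass per period, and is supported within $\varepsilon^{3/4}$ of the odd integers.

Choose a smooth $4$-periodic $R$ and $\eta>0$ such that $J:=\frac12\int_0^4\mu R>J_0$ and $R\le Q(N_\varepsilon,\dot N_\varepsilon)-\eta$ for all small $\varepsilon$. For this, take $R$ slightly below $Q(N,\dot N)$, and lower it to a sufficiently negative constant on short intervals around the odd integers. Let $Y$ be the $4$-periodic solution of $\ddot Y-4Y=R$, and put $\hat n=\varepsilon N_\varepsilon+\varepsilon^2Y$. Then $\|\hat n\|_{C^2}=O(\varepsilon^{1/4})$, and \eqref{expansion} gives $\Sigma_+[m_0-\hat n]\ge\eta\varepsilon^2-O(\varepsilon^3)$. Hence $m_0-\hat n\in\M_\nu$ for small $\varepsilon$.

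Near the even integers $N_\varepsilon$ is a constant multiple $(1+o(1))N$. For small $|s|$ we have $N(s)-N(s+2)=\sinh2s$ and $N(s)+N(s+2)=2\cosh2s$. So there is $s_0=O(\varepsilon)$ with $\hat n(s_0)=\hat n(s_0+2)=:\delta$, and
\[ \delta=(1+o(1))\varepsilon,\qquad \hat n(0)+\hat n(2)=2\delta+O(\varepsilon^3). \]
Put $n(s)=\hat n(s+s_0)$. Apply \eqref{green} to $\hat n$ on two consecutive cells. The contribution of $\varepsilon N_\varepsilon$ to the last integral is $O(\varepsilon^{5/2})$, so
\begin{equation}\label{area}
\frac12\int_0^4n=2\mu_1\delta+(J+o(1))\delta^2.
\end{equation}

\emph{Non-existence of $\tilde n$.} Suppose that \eqref{equalcells} has a solution along a sequence $\varepsilon\to0$. Put $B=\max(\sup\tilde n,\sup|\dot{\tilde n}|)$. The function $\tilde n$ is non-negative, has bounded second derivative, and has integral $O(\delta)$ over every cell. Hence $B\to0$, and \eqref{expansion} gives
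\[ \ddot{\tilde n}\le4\tilde n+O(B^2)\le5B. \]
Together with $\tilde n\ge0$ this implies $\dot{\tilde n}^2\le10B\tilde n$, and so $B\le10\sup\tilde n$. Integrating the differential inequality from each even integer gives $\sup\tilde n=O(\delta+\sqrt{B\delta}+B^2)$. Thus $B=O(\delta)$.

Since $\dot{\tilde n}$ is bounded, some cell, say $[0,2]$, satisfies $D:=\dot{\tilde n}(2)-\dot{\tilde n}(0)\ge-\delta^3$. Write $\Sigma=\Sigma_+[m_0-\tilde n]\ge0$. From \eqref{expansion}, \eqref{green} and \eqref{area} we obtain
\begin{equation}\label{balance}
(J+o(1))\delta^2+\mu_0D+\int_0^2\mu\Sigma=\int_0^2\mu\,Q(\tilde n,\dot{\tilde n}).
\end{equation}
In particular $D$ and $\int_0^2\mu\Sigma$ are $O(\delta^2)$. The functions $\tilde n/\delta$ are uniformly Lipschitz, and $(\ddot{\tilde n}-4\tilde n)/\delta\to0$ in $L^1$ on compact subsets of $[0,2]\setminus\{1\}$. A subsequence therefore converges uniformly on $[0,2]$, and in $C^1$ on these subsets.

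As $D/\delta\to0$, the limit equals $\cosh2s+\beta\sinh2s$ on $[0,1]$ and $\cosh(2s-4)+\beta\sinh(2s-4)$ on $[1,2]$, with the same $\beta$. Continuity at $1$ forces $\beta=0$, so the limit is $N_0$. Dividing \eqref{balance} by $\delta^2$ and using dominated convergence gives $J\le J_0$, a contradiction. \qed
\end{proof}

\subsection{An interpolation problem}

Given smooth functions $g,u$ and a number $\tau>0$, put
\[ Z_\pm=\{s\mid\dot u(s)=0,\ u(s)=\pm\tau\}. \]
We say that $\tilde g:\R\to\R$ \emph{fits on $X\subset\R$ with amplitude $t$} if $\dot{\tilde g}\in\M_\nu$ and, for some constant $c$,
\[ \tilde g-g=c\pm t,\qquad\dot{\tilde g}=\dot g\qquad\text{on }Z_\pm\cap X. \]

\begin{lemma}\label{lem:data}
Let $\nu\le2.04$ and $w>0$. There are $\tau\in(0,w]$ and smooth functions $g,u$ on $[1,\infty)$ such that nothing fits on $[1,\infty)$ with amplitude $0$. They have smooth extensions to $\R$, with $\|u\|_{C^3}\le w$, of each of the following two kinds.
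\begin{itemize}
\item[(a)] $g$ is even, $u$ is odd, and $\dot g\pm\dot u\in\M_\nu$.
\item[(b)] For a prescribed $\nu'>\nu$ we have $\dot g+\dot u\in\M_\nu$ and $\dot g-\dot u\in\M_{\nu'}$, and nothing fits on $\R$ with amplitude $t\le0$. The extension of $g$ does not depend on $\nu'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T=\tanh(s/2)$ and $b=m_0T$. For $m=b$ and $s\ge0$ we have
\[ -C=m_0T\big[(\tfrac12+3m_0)(1-T^2)+4(1-b^2)\big],\qquad2\gamma G^{3/2}\ge4m_0(1-b^2). \]
Hence $\Sigma_+[b]\ge2m_0(1-T)\ge2m_0e^{-s}$ and $\Sigma_-[b]\ge3m_0$. The expression $\Sigma_+[m]-\ddot m$ is a smooth function of $(m,\dot m)$ which vanishes at $(m_0,0)$. Therefore
\[ \Sigma_+[b-n]=\Sigma_+[b]+\Sigma_+[m_0-n]+O\big(e^{-s}(|n|+|\dot n|)\big). \]
So if $\|n\|_{C^2}$ is small, then at every $s\ge0$
\begin{equation}\label{criterion}
\Sigma_+[m_0-n]\ge-m_0e^{-s}\quad\Longrightarrow\quad\Sigma_\pm[b-n]\ge0.
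\end{equation}

Take a sufficiently small $n_+$ from Lemma \ref{lem:doubling} and put $n_-(s)=n_+(s+2)$. Let $u_0$ be the primitive of $\frac12(n_--n_+)$ with $u_0(s+2)=-u_0(s)$. Then $\dot u_0(2k)=0$ and $u_0(2k)=(-1)^k\tau$ for some $\tau$. We have $\tau\ne0$, since otherwise $n_+$ would solve \eqref{equalcells}. After exchanging $n_\pm$ if necessary, $\tau>0$.

Let $\chi$ be a cutoff function equal to $0$ near $s=0$ and to $1$ on $[1,\infty)$. For $s\ge0$ define
\[ \dot g=b-\tfrac12\chi\,(n_++n_-),\qquad u=\chi u_0. \]
On $[1,\infty)$ we have $\dot g\pm\dot u=b-n_\pm$, and on $[0,1]$ both functions are $C^2$-close to $b$. By \eqref{criterion}, reflection gives an extension of kind (a).

There is $t_0>0$ such that nothing fits on $[1,\infty)$ with amplitude $|t|\le t_0$. Indeed, suppose that $\tilde g_j$ fits with amplitude $t_j\to0$. A subsequence of $\dot{\tilde g}_j(\cdot+2j)$ converges to some $m_0-\tilde n\in\M_\nu$. Since $b\to m_0$ at $+\infty$, the function $\tilde n$ solves \eqref{equalcells}, which is impossible.

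For (b), keep $g$ on $s\ge0$ and put $u=\chi u_0+(1-\chi)\tau$ there. On the negative half-line put $\dot g=b$ and $u(-s)=\tau-\int_0^s\beta$. Here $\beta\ge0$ is smooth, is supported in an interval $[s_1,s_2]\subset(0,\infty)$ with $m_0e^{-s_1}\le t_0$, and has integral $2\tau$. After reflection, $\dot g\pm\dot u$ becomes $b\mp\beta$.

To choose $\beta$, start from $\beta_0=h/(1+\eta\cosh\frac32(s-L))$. It satisfies $|\dot\beta_0|\le\frac32\beta_0$ and $|\ddot\beta_0|\le\frac94\beta_0$, so $\Sigma_+[m_0-\beta_0]\ge0$ for small $h$ by \eqref{expansion}. Choose $\eta$ so small that $\int\beta_0>2\tau$. Then take $L$, and after it $s_2$, so large that $\beta_0$ can be cut off on $[s_1,s_1+1]$ and $[s_2-1,s_2]$ within the tolerance of \eqref{criterion}, with the integral still above $2\tau$. Finally decrease $h$ until the integral equals $2\tau$. This gives $\dot g+\dot u\in\M_\nu$. Since $\|\beta\|_{C^2}=O(h)$ and $b\in\M_\nu$, we also have $\dot g-\dot u\in\M_{\nu'}$ if $h$ was small enough.

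Now $-s_1\in Z_+$ and $-s_2\in Z_-$. If $\tilde g$ fits on $\R$ with amplitude $t$, then $\dot{\tilde g}\ge-m_0$ gives
\[ 2t=\int_{-s_2}^{-s_1}(\dot{\tilde g}-b)\ge-\int_{s_1}^\infty(m_0-b)\ge-2m_0e^{-s_1}\ge-2t_0. \]
Amplitudes $|t|\le t_0$ are excluded, so $t>0$. \qed
\end{proof}

\section{Orthogonal sums of cones}\label{sec:sums}

In the previous section the interpolation conditions were imposed by hand. We now enforce them by enlarging the cone. This must be done without increasing the parameter, so the usual addition of barriers is of no use.

\subsection{The barrier on a sum}

Let $f_0$ be an admissible $C^3$ function on a cone $K_0$, called the \emph{base}. A \emph{summand} is an admissible $C^3$ function $f_k(t,z_k)$ on a cone in $\R\times V_k$ such that $\psi_k=e^{-2f_k}$ satisfies $\psi_k(1,0)=1$ and $\partial_{z_k}\psi_k(1,0)=0$. Every admissible $C^3$ function takes this form in suitable linear coordinates.

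Choose points $x_1,\dots,x_N\in K_0^o$, not necessarily distinct, and let $\ell_k$ be the differential of $\sqrt{\psi_0}$ at $x_k$. The \emph{orthogonal sum}, with the $k$-th summand \emph{attached at} $x_k$, is $f=-\frac12\log\psi$, where
\[ \psi(x,z_1,\dots,z_N)=\psi_0(x)-\sum_{k=1}^N\big(\ell_k(x)^2-\psi_k(\ell_k(x),z_k)\big). \]
Its cone $K$ is the closure of the set on which all terms are defined and $\psi>0$. The base cone and the cones of the summands are linear sections of $K$. The summands can be attached one at a time and in any order.

We regard $f_k,\psi_k,G_k,C_k$ as defined on $K^o$. Each $\sqrt{\psi_k}$ is concave, so $\psi_0,\psi_k\le\ell_k^2$, and hence $\psi\le\psi_k$ for all $k\ge0$. For a point and a non-radial direction put
\[ \omega_k=\psi/\psi_k\in(0,1],\qquad r_k=\omega_k^{-2/3}G_k/G\qquad(0\le k\le N). \]
Since $\psi'''=\sum_{k\ge0}\psi_k'''$, we have
\begin{equation}\label{cubic}
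C=\sum_{k\ge0}C_k/\omega_k,\qquad G_k^{3/2}/\omega_k=r_k^{3/2}G^{3/2}.
\end{equation}

\begin{lemma}\label{lem:two}
There are absolute constants $\nu_1\in(2,2.04]$ and $\alpha\in(1,\frac32)$ with the following property. If $N=1$ and $f_0,f_1$ are $\nu_1$-admissible, then $G>0$, $r_0^\alpha+r_1^\alpha\le1$, and
\begin{equation}\label{stability}
\max\big(1-\omega_i,\ r_{1-i},\ |f'-f_i'|/\sqrt G\big)\le50\,(1-r_i)\qquad(i=0,1).
\end{equation}
\end{lemma}

\begin{proof}
Let both functions be $\nu$-admissible with $\kappa^2\le1.04$. We work in the hyperplane $\ell_1=1$. There $\psi=\psi_0+\psi_1-1$ and $h_i:=1-\psi_i\ge0$, and the two terms play symmetric roles.

Suppose that $G_i>0$ and put $q=f_i'/\sqrt{G_i}$. By \eqref{dikin} we have $|q|\le\kappa$. Using $G_i'=C_i+4f_i'G_i$ we find
\[ \big(e^{2f_i}(\kappa^2-q^2)\big)'=2f_i'e^{2f_i}\Big(\kappa^2-1+\frac{qC_i}{2G_i^{3/2}}\Big). \]
The last bracket is at least $\kappa^2-1-\kappa\gamma=0$. So $e^{2f_i}(\kappa^2-q^2)$ is smallest at the minimizer of $f_i$ on the line, where it is at least $\kappa^2$. This proves $f_i'^2\le\kappa^2h_iG_i$, which also holds when $G_i=0$.

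Put $E=\psi G$ and $E_i=\psi_iG_i$. By the last inequality we can write $\psi_if_i'=\sqrt{\psi_ih_i}\,\xi_i$ with $\xi_i^2\le\kappa^2E_i$. Both $\psi'$ and $\psi''$ are additive, and $\psi_0\psi_1=\psi+h_0h_1$. With $t=h_0h_1/\psi$ this gives
\begin{align}
E&=E_0+E_1-\psi_0f_0'^2-\psi_1f_1'^2+\psi f'^2\label{E1}\\
&=E_0+E_1+t(\xi_0^2+\xi_1^2)+2\sqrt{t(1+t)}\,\xi_0\xi_1.\label{E2}
\end{align}
Define $c\ge0$ by $c^2=t/(1+t)=(1-\omega_0)(1-\omega_1)$. Take unit vectors $e_0,e_1\in\R^2$ with $\langle e_0,e_1\rangle=-c$, and $\xi\in\R^2$ with $\langle e_i,\xi\rangle=\xi_i$. Put $y_i=E_i-\xi_i^2$. Then
\begin{equation}\label{gram}
(1-c^2)|\xi|^2=\xi_0^2+\xi_1^2+2c\xi_0\xi_1,\qquad E=|\xi|^2+y_0+y_1.
\end{equation}
Since $y_i\ge-(1-\kappa^{-2})|\xi|^2\ge-|\xi|^2/26$, we get $|\xi|^2\le\frac{26}{24}E$ and $E_i\le E-y_{1-i}\le\frac{25}{24}E$. Hence $E>0$. We scale the direction so that $E=1$. Then $r_i=\omega_i^{1/3}E_i$. From $\psi_if_i'^2\le\kappa^2E_i$ and \eqref{E1} we obtain $|f'|,|f_i'|\le1.05\sqrt G$.

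We prove \eqref{stability} for $i=0$. Let $\lambda=h_1/\psi=\omega_0^{-1}-1\ge t$. If $\lambda\ge\frac13$, then $r_0\le(\frac34)^{1/3}\frac{25}{24}<0.95$, and the bounds just found suffice. Let $\lambda\le\frac13$. Inserting
\[ 2\sqrt{t(1+t)}\,|\xi_0\xi_1|\le\tfrac65t\xi_0^2+\tfrac56(1+t)\xi_1^2 \]
into \eqref{E2} gives $(1-0.21\lambda)E_0+0.1E_1\le1$. Moreover $\omega_0^{1/3}\le1-\lambda/4\le(1-0.21\lambda)(1-0.04\lambda)$. Therefore $r_0\le(1-0.04\lambda)(1-0.1E_1)$, and so
\[ \lambda\le25(1-r_0),\qquad E_1\le10(1-r_0). \]
Finally, $|f'-f_0'|=|\lambda f_0'+\psi_1f_1'/\psi|\le(1.05\lambda+\kappa\sqrt{\lambda E_1})\sqrt G$. This proves \eqref{stability}, and in particular $r_i\le1$.

Suppose now that $r_0^\alpha+r_1^\alpha>1$ along a sequence of examples with $\nu\to2$ and $\alpha\to\frac32$. Pass to a limit of the bounded data $e_i,\xi,y_i,\omega_i$. In the limit \eqref{gram} holds, $y_i\ge0$, and $\|(r_0,r_1)\|_{3/2}\ge1$. We have
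\[ \sum\omega_i\xi_i^2\le\xi_0^2+\xi_1^2-2c|\xi_0\xi_1|\le(1-c^2)|\xi|^2,\qquad\sum\xi_i^4\le(1+c^2)|\xi|^4. \]
The last bound holds because the Gram matrix of the tensors $e_i\otimes e_i$ has norm $1+c^2$. By Cauchy--Schwarz, $\sum\omega_i^{1/2}|\xi_i|^3\le(1-c^4)^{1/2}|\xi|^3$. The triangle inequality then gives
\[ 1\le\|(r_0,r_1)\|_{3/2}\le(1-c^4)^{1/3}|\xi|^2+\omega_0^{1/3}y_0+\omega_1^{1/3}y_1. \]
If $c>0$, all three coefficients are less than $1$, which contradicts $|\xi|^2+y_0+y_1=1$. So $c=0$ and $r_0+r_1\le E_0+E_1=1$. One of the $r_i$, say $r_0$, must then equal $1$. Far along the sequence, \eqref{stability} gives $r_0^\alpha+r_1^\alpha\le r_0+(50(1-r_0))^\alpha\le1$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:sum}
Let $\nu\le\nu_1$. If the base and all summands are $\nu$-admissible, then $K$ is a regular convex cone and $\nu f$ is a barrier on $K$ with parameter $\nu$. Moreover, with $d=1-\max_kr_k\ge0$ and $c_0=\frac32-\alpha$,
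\begin{gather}
\sum_{k\ge0}r_k^{3/2}\le1-c_0d,\label{slack}\\
\max(1-\omega_k,\ r_0)\le50(1-r_k)\qquad(k\ge1),\label{nearsummand}\\
\max\big(1-\omega_0,\ |f'-f_0'|/\sqrt G\big)\le100(1-r_0).\label{nearbase}
\end{gather}
\end{theorem}

\begin{proof}
Let $N=1$. In the hyperplane $\ell_1=1$ the domain of $f$ is bounded and star-shaped. On it $f$ is locally convex and tends to $+\infty$ at the boundary, so the domain is convex. Admissibility follows from \eqref{cubic} and Lemma \ref{lem:two}. Induction gives the first claim for all $N$.

Let $\rho_j$ be the ratio $r_0$ of the $j$-th step, whose base is the sum with $j-1$ summands. This step multiplies all earlier ratios by $\rho_j$. Hence $\sum r_k^\alpha\le1$ by induction, and $\sum r_k^{3/2}\le(1-d)^{c_0}\le1-c_0d$. Attaching the $k$-th summand last gives \eqref{nearsummand}.

If $r_0=\prod\rho_j\ge\frac12$, then $\sum(1-\rho_j)\le-\log r_0\le2(1-r_0)$. The value of $G$ does not decrease from step to step, so summing \eqref{stability} over the steps gives \eqref{nearbase}. If $r_0<\frac12$, use \eqref{dikin} with $\zeta=-df_0$. \qed
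\end{proof}

\subsection{Changing the barrier on a fixed cone}

The cone $K$ depends on $f_0$, but we need two different barriers on one cone. Let $u$ be a $0$-homogeneous $C^3$ function on $K_0^o$. Denote by $\|u\|$ the least $w$ such that $|u^{(j)}|\le wG_0^{j/2}$ for $0\le j\le3$, at all points and in all directions with $f_0'=0$. The essential feature of the next lemma is that $w$ does not depend on the number of summands.

\begin{lemma}\label{lem:perturb}
For $\nu\in(2,\nu_1)$ there is $w>0$ with the following property. Let the base be $\nu_1$-admissible and the summands $\nu$-admissible. Suppose that $\|u\|\le w$, that $du(x_k)=0$ for all $k$, and that $f_0+u$ is $\nu'$-admissible for some $\nu'\in[\nu,\nu_1]$. Then $f+u$ is $\nu'$-admissible on $K$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Let $\gamma'\ge\gamma$ correspond to $\nu'$. A tilde marks quantities after the addition of $u$. Choose the direction so that $f_0'=0$ and $G=1$. Then $G_0\le r_0\le1$, and $|f'|\le2$ by \eqref{dikin}. On the base,
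\begin{align*}
\Delta_2&:=\tilde G_0-G_0=u''-u'^2=O(wG_0),\\
\Delta_3&:=\tilde C_0-C_0=u'''-6G_0u'-6u''u'+4u'^3=O(wG_0^{3/2}).
\end{align*}
On $K$, direct substitution gives
\begin{equation}\label{tilde}
\begin{aligned}
\tilde G&=1+\Delta_2-2f'u',\\
\tilde C&=C+\Delta_3-6(1-G_0)u'+6f'(f'u'-u''+2u'^2).
\end{aligned}
\end{equation}
Thus $\tilde G=1+O(w)>0$. It suffices to show that
\begin{equation}\label{goal}
|\tilde C|\le2\gamma'(1-c_0d)\,\tilde G^{3/2}+O(wd),
\end{equation}
since we may then take for $w$ a small multiple of $\gamma$.

\emph{Case 1: $d=1-r_k$ for some $k\ge1$.} By \eqref{nearsummand} we have $G_0\le r_0\le50d$, so $u''$, $\Delta_2$ and $\Delta_3$ are $O(wd)$. We claim the same for $u'$. This is clear unless $d$ is small. From $\psi\le\psi_k-(\ell_k^2-\psi_0)$ and $\psi_k\le\ell_k^2$ we get
\[ \psi_0/\ell_k^2\ge\omega_k\ge1-50d. \]
Scale $x$ and $x_k$ into the hyperplane $\ell_k=1$. There $f_0$ has its minimum $0$ at $x_k$, and $f_0(x)=O(d)$. By self-concordance the segment $[x_k,x]$ has length $O(\sqrt d)$ in the local norm of $f_0$, and the local norms along it are uniformly equivalent. The Hessian of $u$ is $O(w)$ in these norms, where radial directions are covered by homogeneity. As $du(x_k)=0$, we obtain $u'=O(w\sqrt d\sqrt{G_0})=O(wd)$.

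Now \eqref{tilde} gives $\tilde G=1+O(wd)$ and $\tilde C=C+O(wd)$. Also $|C_0|\le(2\gamma'+O(w))G_0^{3/2}$. By \eqref{cubic} and \eqref{slack} we get $|C|\le2\gamma'(1-c_0d)+O(wr_0^{3/2})$, and \eqref{goal} follows.

\emph{Case 2: $d=1-r_0$ and $r_0>0$.} By \eqref{nearbase}, the quantities $f'$, $1-\omega_0$ and $1-G_0=1-\omega_0^{2/3}r_0$ are $O(d)$. Moreover $(\omega_0^{-1}-1)\Delta_3=O(w(1-\omega_0)r_0^{3/2})=O(wd)$. So \eqref{cubic} and \eqref{tilde} give
\[ \tilde C=\frac{\tilde C_0}{\omega_0}+\sum_{k\ge1}\frac{C_k}{\omega_k}+O(wd),\qquad\frac{\tilde G_0}{G_0}=1+\frac{\Delta_2}{G_0}=\tilde G+O(wd). \]
Hence $|\tilde C|\le2\gamma'\big(r_0^{3/2}\tilde G^{3/2}+\sum_{k\ge1}r_k^{3/2}\big)+O(wd)$. The last sum is at most $1-r_0^{3/2}=O(d)$, so multiplying it by $\tilde G^{3/2}$ costs only $O(wd)$. Now \eqref{slack} yields \eqref{goal}. \qed
\end{proof}

\subsection{Prescribing the gradient}

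Fix $\nu\in(2,\nu_1)$. The \emph{extremal summand} is given by
\[ \psi_e(t,z)=(t-\kappa z)^{2/\nu}(t+z/\kappa)^{2-2/\nu},\qquad z\in\R. \]
It corresponds to the barrier $-\log x_1-(\nu-1)\log x_2$ on $\R^2_+$ and is therefore $\nu$-admissible. Many copies of it, attached at one point, almost determine the gradient of every good barrier at that point. The argument rests on \eqref{funk}, as does the classical lower bound for simplicial corners in \cite{NN}.

\begin{lemma}\label{lem:pin}
Let the base $f_0$ be $\nu_1$-admissible. Let $S\subset K_0^o$, let $a_\pm\in K_0^o$, and let $I\subset\R$ be closed. Write $D(\tilde f)=\tilde f(a_+)-\tilde f(a_-)$. Suppose that $D(\tilde f)\notin I$ for every $\nu$-admissible $\tilde f$ on $K_0$ with $d\tilde f=df_0$ on $S$.

Then there are a finite set $P\subset S$, an integer $N$ and $\varepsilon>0$ with the following property. If $K$ is the cone of any orthogonal sum over $f_0$, with $\nu$-admissible summands, in which at least $N$ extremal summands are attached at each point of $P$, then $D(\tilde f)\notin I$ for every $(\nu+\varepsilon)$-admissible $\tilde f$ on $K$.
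\end{lemma}

\begin{proof}
Suppose not. Take increasing finite sets $P_j$ whose union is dense in $S$, and counterexamples $(K_j,\tilde f_j)$ for $P=P_j$, $N=j$, $\varepsilon=1/j$. By Lemma \ref{lem:compact} we may assume that the restrictions to $K_0$ converge to a $\nu$-admissible $\tilde f$ with $D(\tilde f)\in I$. It suffices to prove $d\tilde f(x)=df_0(x)$ for each $x\in\bigcup P_j$. Scale $x$ so that $\psi_0(x)=1$, and put $\ell=-df_0(x)$ and $\xi_j=-d\tilde f_j(x)\in K_j^*$.

Let $e_1,\dots,e_j$ be the coordinate vectors of extremal summands attached at $x$. Since $1-\psi_e(1,z)=O(z^2)$, there is a fixed $c>0$ with $x+cj^{-1/2}\sum e_k\in K_j$. Hence $\xi_j(e_k)\ge-1/(c\sqrt j)$ for some $k$. Restrict $\tilde f_j$ to the section spanned by $K_0$ and $e=e_k$, and let $z$ be the coordinate along $e$. This section is a cone $K'$ which does not depend on $j$. Any limit point $\xi$ of the restricted $\xi_j$ satisfies $\xi(x)=1$ and $\xi(e)\ge0$. By \eqref{funk},
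\[ \eta:=\nu\xi-(\ell-\kappa z)\in(K')^*. \]
At the point $y=x-\kappa e\in K'$ we have $\eta(y)=\nu-\nu\kappa\,\xi(e)-(1+\kappa^2)\le0$. Thus $\eta(y)=0$.

Let $v\in\ker\ell$ be a direction in the base. Then $\psi_0(x+tv)=1-O(t^2)$, while $\psi_e(1,-\kappa+h)$ has exact order $h^{2-2/\nu}$ as $h\to0^+$. So $y+tv+he\in K'$ for some $h=O(|t|^{\nu/(\nu-1)})=o(t)$, and for both signs of $t$. It follows that $\eta(v)=0$, and hence $\xi(v)=0$. Therefore $\xi=\ell$ on the span of $K_0$, as required. \qed
\end{proof}

\section{Construction of the cones}\label{sec:cones}

Lemma \ref{lem:pin} prescribes gradients, whereas Lemma \ref{lem:data} also involves differences of values. We pass from one to the other by joining the interpolation points through one additional dimension.

Fix $\nu\in(2,\nu_1)$ and a sufficiently small $w$. Take $g,u,\tau$ from Lemma \ref{lem:data}, with either extension, and let $f_*$ be the function \eqref{ansatz} defined by $g$. Since $\dot g$ is within $w$ of $\M_\nu$ in $C^2$, we have $|C_*|\le(2\gamma+O(w))G_*^{3/2}$. In particular $f_*$ is $\nu_1$-admissible. Define $f_0$ on a 3-dimensional cone $K_0$ by
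\[ \psi_0(x_1,x_2,y)=\psi_*(x_1,x_2)-y^2. \]
This is the orthogonal sum over $f_*$ with the $2$-admissible summand $t^2-y^2$. We may regard the summand as attached at $s=2$, where $\dot u=0$. The rays of $K_0^o$ have coordinates $s\in\R$ and $\rho=y/\sqrt{\psi_*}\in(-1,1)$.

Let $\chi$ be an even cutoff function, equal to $1$ near $[-\frac13,\frac13]$ and to $0$ outside $(-\frac23,\frac23)$. For $X\subset\R$ define
\begin{gather*}
U=\chi(\rho)\,u(s)+(1-\chi(\rho))\,\tau\sgn\rho,\\
S_\pm(X)=\{\pm\rho\ge\tfrac23\}\cup\{s\in Z_\pm\cap X,\ \pm\rho\ge0\},
\end{gather*}
and $S(X)=S_+(X)\cup S_-(X)$. Let $a_\pm$ be the points with $x_1=x_2=1$ and $\rho=\pm\frac23$, and let $D$ be as in Lemma \ref{lem:pin}. Note that $dU=0$ on $S(\R)$, that $D(f_0)=0$, and that $D(f_0\pm U)=\pm2\tau$.

\begin{lemma}\label{lem:plane}
For small $w$ the following assertions hold.
\begin{itemize}
\item[(i)] $\|U\|=O(w)$. If $f_*\pm u$ is $\nu'$-admissible with $\nu'\in[\nu,\nu_1]$, then so is $f_0\pm U$, with the same sign.
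\item[(ii)] If $\tilde f$ is $\nu$-admissible on $K_0$ and $d\tilde f=df_0$ on $S(X)$, then the restriction of $\tilde f$ to $y=0$ fits on $X$ with amplitude $D(\tilde f)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a point with $\psi_*=1$ and a direction with $f_0'=0$ and $G_0=1$. Apply \eqref{dikin} to multiples of the functionals $x_1$, $x_2$ and $\ell\pm y$, where $\ell=-df_*$. This shows that $x_i'/x_i$, $f_*'$ and $y'$ are bounded. Also $G_*\le1$ and $C_*=O(1)$. So the first three derivatives of $s$ and of $\rho=ye^{f_*}$ are bounded, and $\|U\|=O(w)$. In the same way $\|u\|=O(w)$ with respect to $f_*$.

Near $\{|\rho|\le\frac13\}$ we have $U=u$, and the required inequalities follow from Lemma \ref{lem:perturb} with base $f_*$. For $|\rho|\ge\frac13$ we have $\psi_0/\psi_*\le\frac89$. By \eqref{nearbase} the ratio of the base $f_*$ is then at most $\frac{899}{900}$, and \eqref{cubic} gives
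\[ |C_0|\le\tfrac{899}{900}\,(2\gamma+O(w))\,G_0^{3/2}. \]
This margin absorbs the perturbation $\pm U$, which proves (i).

Each of the sets $S_\pm(X)$ is connected by piecewise smooth paths. Hence $\tilde f-f_0$ is constant on each of them, and the two constants differ by $D(\tilde f)$. This proves (ii). \qed
\end{proof}

To fix the optimal parameter exactly we use \cite[Theorem 1.1]{ZFD}. It states that for $0<c\le\frac12$ the power cone $\{|z|\le x^cy^{1-c}\}$ has optimal parameter $3/(1+c)$, attained by an explicit smooth barrier. For $c=3/\nu-1$ we call the resulting summand the \emph{power summand}. If it occurs in an orthogonal sum, then the power cone is a section of $K$, and so $\nu_{opt}(K)\ge\nu$.

\begin{theorem}\label{thm:symmetry}
For every $\nu\in(2,\nu_1)$ there are a regular convex cone $K$, a linear involution $\sigma$ with $\sigma K=K$, a point $a\in K^o$ and $\varepsilon>0$ such that
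\begin{itemize}
\item $\nu_{opt}(K)=\nu$, and this value is attained by a smooth barrier;
\item every $(\nu+\varepsilon)$-admissible function $\tilde f$ on $K$ satisfies $\tilde f(a)\ne\tilde f(\sigma a)$.
\end{itemize}
In particular, every $\sigma$-invariant barrier has parameter above $\nu+\varepsilon$, and the set of optimal barriers is disconnected in the topology of pointwise convergence.
\end{theorem}

\begin{proof}
Use extension (a). The involution $\sigma(x_1,x_2,y)=(x_2,x_1,-y)$ preserves $f_0$ and $S(\R)$, and it exchanges $a_\pm$. By Lemmas \ref{lem:data} and \ref{lem:plane}(ii), the hypothesis of Lemma \ref{lem:pin} holds for $S=S(\R)$ and $I=\{0\}$. Let $P,N,\varepsilon$ be given by that lemma.

Attach $N$ extremal summands at each point of $P\cup\sigma P$, and one power summand at each of $a_\pm$. Let $f$ be the resulting sum and $K$ its cone. The map $\sigma$ extends to an involution of $K$ which permutes the summands. Lemma \ref{lem:pin} gives the second assertion with $a=a_+$.

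All summands are attached at points where $dU=0$. By Lemmas \ref{lem:plane}(i) and \ref{lem:perturb}, both functions $\nu(f\pm U)$ are barriers on $K$ with parameter $\nu$. The power summand shows that they are optimal. The continuous functional $D$ has opposite signs on them and vanishes on no optimal barrier. \qed
\end{proof}

\begin{corollary}
Let $K$ be the cone of Theorem \ref{thm:symmetry}.
\begin{itemize}
\item[(i)] Suppose that a rule assigns a barrier to every regular cone and commutes with linear isomorphisms up to additive constants. Then no multiple of the barrier which it assigns to $K$ is optimal.
\item[(ii)] The set of optimal barriers on $K$ is not a continuous image of a convex set. Hence no continuous change of variables turns the minimization of the parameter into a convex or quasi-convex problem.
\item[(iii)] Every convex set of functions which contains the optimal barriers has an element which no $\sigma$-equivariant rounding procedure turns into a barrier with parameter at most $\nu+\varepsilon$.
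\end{itemize}
\end{corollary}

\begin{proof}
If $F\circ\sigma=F+c$, then $c=0$ because $\sigma$ is an involution. This gives (i). Assertion (ii) holds because convex sets are connected. For (iii), take the midpoint of $F$ and $F\circ\sigma$ for an optimal $F$. It is invariant, and so is its image under the rounding. \qed
\end{proof}

\begin{theorem}\label{thm:local}
For every $\nu\in(2,\nu_1)$ there are a regular convex cone $K$ with $\nu_{opt}(K)=\nu$, a number $\nu'>\nu$ and points $a_\pm\in K^o$ such that $D(\tilde f)=\tilde f(a_+)-\tilde f(a_-)$ is
\begin{itemize}
\item positive for every $\nu$-admissible $\tilde f$,
\item non-zero for every $\nu'$-admissible $\tilde f$,
\item negative for some smooth $\nu'$-admissible $\tilde f$.
\end{itemize}
The barrier parameter functional therefore has a local minimum which is not global, for the topology of pointwise convergence and for every finer topology.
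\end{theorem}

\begin{proof}
Use extension (b). Neither $f_0$ nor $S([1,\infty))$ depends on $\nu'$. Apply Lemma \ref{lem:pin} to $S=S([1,\infty))$ and $I=\{0\}$ to obtain $P,N,\varepsilon$. Now choose $\nu'=\min(\nu+\varepsilon,\nu_1)$, and with it the function $u$. Apply Lemma \ref{lem:pin} again, to $S=S(\R)$ and $I=(-\infty,0]$.

Attach the extremal summands required by both applications, and a power summand at $a_+$. Let $f$ be the resulting sum. The first two assertions hold by construction. By Lemmas \ref{lem:plane}(i) and \ref{lem:perturb}, the function $f+U$ is $\nu$-admissible and $f-U$ is $\nu'$-admissible. Hence $\nu_{opt}(K)=\nu$, and $D(f-U)=-2\tau<0$.

By Lemma \ref{lem:compact}, the parameter attains a minimum over the admissible functions with $D\le0$. This minimum lies in $(\nu,\nu']$, so the minimizer satisfies $D<0$. It thus minimizes the parameter over the open set $\{D<0\}$ without being optimal. \qed
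\end{proof}

\section{Conclusion}

The non-convexity of the barrier parameter functional belongs to the problem and not to its formulation. Optimal barriers may have to break the symmetry of their cone, and a continuous descent may be trapped at a non-optimal barrier, for optimal parameters arbitrarily close to $2$. Some loss is therefore unavoidable in any convexification with a rounding step that respects the symmetries of the cone, such as that of \cite{PH25}. Likewise, an exact lower bound proved for symmetric barriers need not hold for all barriers.

Our argument does not show whether these effects occur in dimensions 3 and 4, or how large the gap between invariant and arbitrary barriers can be. The optimal parameter of the 3-dimensional $p$-norm cone also remains undetermined. If it equals the lower bound of \cite{PH26}, then the scaled universal barrier does not attain it.

\begin{thebibliography}{12}

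\bibitem{BCLL} S. Bubeck, M.B. Cohen, Y.T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In \emph{Proc. STOC 2018}, pages 1130--1137.

\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44(1):264--276, 2019.

\bibitem{Cha} R. Chares. \emph{Cones and interior-point algorithms for structured convex optimization involving powers and exponentials}. PhD thesis, UCLouvain, 2009.

\bibitem{Gul} O. G\"uler. Barrier functions in interior point methods. \emph{Math. Oper. Res.}, 21(4):860--885, 1996.

\bibitem{GT} O. G\"uler and L. Tun\c{c}el. Characterization of the barrier parameter of homogeneous convex cones. \emph{Math. Program.}, 81:55--76, 1998.

\bibitem{H13} R. Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. \emph{Math. Program.}, 142:311--329, 2013.

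\bibitem{H14} R. Hildebrand. Canonical barriers on convex cones. \emph{Math. Oper. Res.}, 39(3):841--850, 2014.

\bibitem{H22} R. Hildebrand. Projectively self-concordant barriers. \emph{Math. Oper. Res.}, 47(3):2444--2463, 2022.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii. \emph{Interior-point polynomial algorithms in convex programming}. SIAM, 1994.

\bibitem{PH25} V. Pirau and R. Hildebrand. Numerical analysis of the convex relaxation of the barrier parameter functional of self-concordant barriers. arXiv:2507.01812, 2025.

\bibitem{PH26} V. Pirau and R. Hildebrand. Improving the lower bound on the barrier parameter. arXiv:2612.13010, 2026.

\bibitem{ZFD} R.-J. Zhang, W. Fu, and Y.-H. Dai. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404, 2026.

\end{thebibliography}

\end{document}
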